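# Tight Burn-in Bounds for Thompson Sampling with Probabilistically Triggered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how probabilistic triggering affects the finite-time regret of combinatorial Thompson sampling (CTS). Under the triggering probability modulated Lipschitz condition with constant $B$, and without monotonicity, the regret of the unmodified algorithm is the usual logarithmic term plus a burn-in of order $\mathrm{poly}(m,B/\Delta)/V(\Delta)$. Here $m$ is the number of base arms, $\Delta$ is the minimum gap, and
$$V(a)=\Pr\Big[B\sum_i p_i^{S^*}U_i\le a\Big],$$
where the $p_i^{S^*}$ are the triggering probabilities of an optimal super arm and the $U_i$ are independent and uniform on $[0,1]$. The minimum triggering probability does not appear, which settles a question of Hüyük and Tekin and a conjecture of Perrault. For every vector of triggering probabilities, this burn-in is attained up to the polynomial factor. Moreover, every learner that accesses the problem through the optimization oracle needs order $1/V(2\Delta)$ oracle calls in the worst case. Finally, CTS with a greedy oracle learns to maximize influence in polynomially many rounds on all subcritical networks of bounded degree, but can need exponentially many at criticality.

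## 1 INTRODUCTION

In a multi-armed bandit, a learner repeatedly chooses among arms with unknown reward distributions and competes with the best arm. Thompson sampling [1] and upper confidence bound (UCB) policies both achieve logarithmic regret [2, 3]. In a combinatorial multi-armed bandit (CMAB) [4], the learner chooses a set of base arms, called a super arm, and observes their individual outcomes.

Combinatorial Thompson sampling (CTS) draws each mean outcome from a Beta posterior and passes the draws to an optimization oracle. Wang and Chen [5] proved logarithmic regret for CTS, and Perrault et al. [6] improved the coefficient of $\log T$. Both bounds contain a large term that does not depend on $T$, which we call the *burn-in*. For an optimal super arm of size $k$ and gap $\Delta$, the burn-in in [6] is of order $(k^2/\Delta)^{4k+2}$. Zhang and Combes [7] gave instances on which CTS needs roughly $k!/\Delta^k$ rounds.

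With probabilistically triggered arms (PTAs) [4], the chosen super arm sets off a random process that reveals further arms. Early bounds for this model scale with $1/p^*$, where $p^*$ is the smallest nonzero triggering probability. For UCB, this factor was removed in [8] under monotonicity and the triggering probability modulated (TPM) condition.

Hüyük and Tekin [9] extended the analysis of CTS to PTAs, without monotonicity. Their bound contains $1/p^*$, and their burn-in is exponential in the number $\tilde k^*$ of arms that an optimal super arm can possibly trigger. They asked whether TPM removes $1/p^*$, and later showed that it does for Bayesian regret [10]. Perrault [11] removed it from the coefficient of $\log T$ in the frequentist bound. He conjectured that it can also be removed from the burn-in, and noted that this seems to require another technique.

The burn-in matters in the applications that motivate the model. In influence maximization, $\tilde k^*$ can equal the number of edges and $1/p^*$ can be exponential in it, even when a typical cascade reaches only a few nodes. The known frequentist bounds for CTS are then vacuous for exponentially many rounds.

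Other works treat Thompson sampling for cascading bandits [12] and with a greedy oracle [13, 11]. For linear rewards without triggering, polynomial bounds are known for modified samplers with inflated Gaussian noise [14, 15]. For a non-monotone problem with PTAs, frequentist bounds have been obtained from a stronger oracle or from explicit exploration [16]. Closest to our technique is Liu and Li [17]. They use the fact that the reciprocal posterior probability of the true model is a martingale, and obtain $O(\sqrt{T/p})$ regret for two actions and two models, where $p$ is the prior mass of the true model.

We identify the quantity that governs the burn-in of CTS with PTAs. It is the small-ball probability $V$ defined in the abstract.

- The burn-in is at most $\mathrm{poly}/V(\Delta)$, with no dependence on $p^*$ under TPM (Theorem 1).
- This is tight for every vector of triggering probabilities. Up to polynomial factors and a factor of two in the gap, no oracle-based learner does better (Theorem 2).
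- For influence maximization on subcritical networks of bounded degree, the burn-in is polynomial in the network size and the seed budget. This fails at criticality (Theorem 3).

Sections 2 and 3 describe the model and the algorithm. Section 4 contains the regret analysis, Section 5 the applications, and Section 6 concluding remarks. The remaining proofs are in the supplemental document.

## 2 PROBLEM FORMULATION

We use the model and notation of [9]. There are $m$ base arms and a finite set $\mathcal I$ of super arms. In round $t$, an outcome vector $X(t)\in[0,1]^m$ is drawn from an unknown distribution $D$ with mean $\mu$, independently of the past. The learner selects $S(t)\in\mathcal I$, which triggers a random set $S'(t)\supseteq S(t)$. It observes $X_i(t)$ for $i\in S'(t)$ and receives the reward $R(S'(t),X(t))$.

Let $p_i^S$ be the probability that $S$ triggers arm $i$, and let $\tilde S=\{i:p_i^S>0\}$. Let $p_i$ be the smallest nonzero value of $p_i^S$, and let $p^*=\min_i p_i$.

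**Assumption 1.** $D$ is a product distribution. The arms in $S'(t)$ are revealed one at a time. The choice of the next arm, or the decision to stop, depends only on $S(t)$, on the outcomes already revealed in the round, and on independent randomness.

The second part covers cascading bandits, the independent cascade model, and any triggering that is independent of the outcomes. Some condition of this kind is necessary: if an arm were revealed only when its outcome is 1, its posterior would converge to the wrong value.

**Assumption 2.** The expected reward of $S$ is a function $r(S,\mu)$ of $S$ and $\mu$.

**Assumption 3.** There are constants $B_i>0$, $q_i\in(0,1]$ and weights $w_i^S\in[0,1]$ with $q_iw_i^S\le p_i^S$ such that, for all $S\in\mathcal I$ and $\theta\in[0,1]^m$,
$$|r(S,\theta)-r(S,\mu)|\le\sum_i B_iw_i^S|\theta_i-\mu_i|.$$

The TPM condition is the case $w_i^S=p_i^S$, $q_i=1$. The Lipschitz condition of [9] is the case $w_i^S=\mathbb I\{i\in\tilde S\}$, $q_i=p_i$. We write
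$$B=\max_iB_i,\qquad M=\sum_i\frac1{q_i},\qquad W=\max\Big\{1,\max_S\sum_iw_i^S\Big\}.$$
Under TPM, $M=m$ and $W$ is the largest *expected* number of triggered arms.

Fix an optimal super arm $S^*$. Let $r^*=r(S^*,\mu)$ and $\Delta_S=r^*-r(S,\mu)$. Let $\Delta$ be the smallest positive gap. Let $\Delta_i$ be the smallest positive gap of a super arm that can trigger $i$, or $\infty$ if there is none. The regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta_{S(t)}$.

A *sensitivity vector* is any $c\in[0,B]^m$ such that
$$r(S^*,\theta)\ge r^*-\sum_ic_i|\theta_i-\mu_i|\quad\text{for all }\theta.$$
One can always take $c_i=B_iw_i^{S^*}$. With $U_1,\dots,U_m$ independent and uniform on $[0,1]$, define
$$V_c(a)=\Pr\Big[\sum_ic_iU_i\le a\Big].$$

## 3 THE LEARNING ALGORITHM

We study CTS exactly as in [5, 9]. Except in Section 5.2, $\mathrm{Oracle}(\theta)$ is any maximizer of $r(\cdot,\theta)$.

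**Algorithm 1 (CTS).** Set $a_i=b_i=1$ for all $i$. In each round $t$:

1. Draw $\theta_i(t)\sim\mathrm{Beta}(a_i,b_i)$ independently for all $i$.
2. Select $S(t)=\mathrm{Oracle}(\theta(t))$.
3. For each $i\in S'(t)$, draw $Y_i\sim\mathrm{Bernoulli}(X_i(t))$, add $Y_i$ to $a_i$, and add $1-Y_i$ to $b_i$.

We call a learner *black-box* if it learns about the instance only from oracle answers, observed outcomes and rewards. It may know $m$, $\mathcal I$, $B$, $c$ and $\Delta$, query any $\theta\in[0,1]^m$, and play any super arm. CTS and combinatorial UCB are black-box learners with one call per round.

## 4 REGRET ANALYSIS

### 4.1 Main Theorems

Throughout, $C$ denotes a universal constant whose value may change between occurrences.

**Theorem 1.** *Let Assumptions 1–3 hold, let $c$ be a sensitivity vector, and let $\Gamma=M(2+B/\Delta)$. For all $T$, CTS satisfies*
$$\text{(a)}\quad \mathrm{Reg}(T)\le 96\,(2+\log 2W)\sum_{i=1}^m\frac{B_i^2\log T}{q_i\Delta_i}+\frac{CB\,\Gamma^{16}}{V_c(\Delta)},$$
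$$\text{(b)}\quad \mathrm{Reg}(T)\le aT+CB\log(2mT)\sqrt{\frac{mMT}{V_c(a)}}\qquad\text{for every }a>0.$$

Under TPM, neither bound involves $p^*$. In fact, lowering a triggering probability of $S^*$ can only increase $V_c$. Any number of arms of total sensitivity $\eta$ shifts the argument of $V_c$ by at most $\eta$.

The coefficient of $\log T$ has the form obtained in [11], with the expected number of triggered arms in place of $\max_S|\tilde S|$. Without triggering and with $B_i=B\ge\Delta$, we have $1/V_c(\Delta)=k!\,(B/\Delta)^k$ for $k=|S^*|$. So Theorem 1 also closes the gap between [6] and [7], up to a polynomial factor.

**Theorem 2.** *Let $p\in(0,1]^k$ with $p_1=1$, let $c=Bp$, and let $0<\Delta\le\|c\|_1$. The following instances satisfy Assumptions 1–2 and TPM with $B_i=B$. They have gap $\Delta$ and sensitivity vector $c$, padded with zeros.*

*(a) There is an instance with $k+1$ Bernoulli arms and affine nondecreasing rewards, in which $S^*$ has triggering probabilities $p$ and CTS has*
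$$\mathrm{Reg}(T)\ge\Delta\sum_{t=1}^T(1-V_c(\Delta))^t\quad\text{for all }T.$$

*(b) Let $\delta\in(0,1)$. For every black-box learner that makes at most $N$ oracle calls in $T$ rounds, there is an instance with $k+\lceil\log_2(2+T/\delta)\rceil$ arms on which*
$$\mathrm{Reg}(T)\ge\Delta T\,\big(1-N\,V_c(2\Delta)-\delta\big).$$

If $V_c(\Delta)\le1/2$, part (a) gives regret at least $\Delta/(4V_c(\Delta))$ at $T=\lceil1/V_c(\Delta)\rceil$. At this horizon $\log T\le 1+m\log\Gamma$, by (3) below. Hence the burn-in in Theorem 1 is exact up to its polynomial factor, for every $p$.

Part (b) shows that the exponential term is the price of using an oracle without monotonicity, whatever the algorithm. When the triggering probabilities decay polynomially, the two theorems even determine the leading constant.

**Corollary 1.** *Fix $\alpha>1$. Let $k=k(T)$ satisfy $k/\log T\to\infty$ and $k=T^{o(1)}$. Consider all instances that satisfy Assumptions 1–2 and TPM with $B_i=1$, have at most $2k$ arms, and admit the sensitivity vector $c_i=i^{-\alpha}\,\mathbb I\{i\le k\}$. The worst-case regret of CTS over this class is*
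$$(1+o(1))\,(\alpha-1)^{\alpha-1}\Big(\frac{I_\alpha}{\alpha}\Big)^{\alpha}\frac{T}{(\log T)^{\alpha-1}},\qquad I_\alpha=\int_0^\infty\log\frac{x^{-\alpha}}{1-e^{-x^{-\alpha}}}\,dx.$$
*Every black-box learner with $T^{1+o(1)}$ oracle calls has worst-case regret at least $1/2-o(1)$ times this value.*

### 4.2 Preliminaries for the Proof

Let $\pi_t$ be the product of Beta distributions from which $\theta(t)$ is drawn. Let $n_i(t)$ be one plus the number of times arm $i$ was triggered before round $t$. Define
$$\Lambda_t=\sum_in_i(t)(\theta_i(t)-\mu_i)^2,\qquad u_t(S)=\Big(\sum_i\frac{(w_i^S)^2}{n_i(t)}\Big)^{1/2},\qquad u_t=u_t(S(t)),$$
$$\beta_t=3\log(3t^3)+3m\log(7\log_2 2t),\qquad L_t=\log(3mt^2).$$
The width $u_t(S)$ is nonincreasing in $t$. By the Cauchy–Schwarz inequality,
$$|r(S,\theta(t))-r(S,\mu)|\le\Big(\Lambda_t\sum_i\frac{B_i^2(w_i^S)^2}{n_i(t)}\Big)^{1/2}\le B\sqrt{\Lambda_t}\,u_t(S).\tag{1}$$

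Scaling the set that defines $V_c(a)$ gives
$$V_c(\lambda a)\ge\lambda^mV_c(a)\quad\text{for }\lambda\in[0,1].\tag{2}$$
Since $V_c(Bm)=1$, it follows that
$$V_c(\Delta)\ge\Gamma^{-m}.\tag{3}$$

We call each revelation of an arm a *step*, and pad every round to $m$ steps with idle ones. By Assumption 1, when arm $i$ is revealed, $Y_i$ is Bernoulli$(\mu_i)$ conditionally on everything before that step.

### 4.3 Regret Decomposition

Write $\Delta_{S(t)}=P_t+O_t$, where
$$P_t=r^*-r(S(t),\theta(t)),\qquad O_t=r(S(t),\theta(t))-r(S(t),\mu).$$
The first term measures how pessimistic the sample is. The second measures how much it overrates the chosen super arm. The oracle is exact, so $P_t\le r^*-r(S^*,\theta(t))$. Both terms are therefore at most $Bm$, and

$$\mathrm{Reg}(T)\le 2Bm\sum_{t\le T}\Pr[\Lambda_t>\beta_t]\tag{4}$$
$$+\sum_{t\le T}\mathbb E\big[\Delta_{S(t)}\,\mathbb I\{\Lambda_t\le\beta_t,\ P_t\le\Delta/2\}\big]\tag{5}$$
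$$+\,2Bm\sum_{t\le T}\Pr[P_t>\Delta/2].\tag{6}$$

Term (5) is logarithmic in $T$, and term (6) produces the burn-in.

### 4.4 Facts and Lemmas

Lemmas 1–3 hold for any rule that selects $S(t)$ before $X(t)$ is drawn. The first is our main tool. Whichever arms are observed, the posterior mass near $\mu$ is unlikely ever to fall much below the prior mass near a *corner* of the cube.

**Lemma 1.** *Let $c\in[0,\infty)^m$, $a>0$ and $\gamma\in[0,1]$. Put*
$$G=\Big\{\theta:\sum_ic_i|\theta_i-\mu_i|\le a+\gamma\|c\|_1\Big\},\qquad\rho=\inf_{t\ge1}\pi_t(G).$$
*Then $\Pr[\rho\le y]\le(y/V_c(a))^{1+\gamma}$ for all $y>0$.*

**Lemma 2.** *For $s\le t$, $\Pr[\Lambda_s>\beta_t]\le1/(3t^3)$.*

**Lemma 3.** *For every arm $i$ and every function $g\ge0$,*
$$\mathbb E\sum_{t\le T}w_i^{S(t)}g(n_i(t))\le\frac1{q_i}\sum_{n=1}^Tg(n).$$
*Moreover, $\mathbb E\sum_{s\le t}u_s^2\le ML_t$ and $\Pr[\sum_{s\le t}u_s^2>4ML_t]\le1/(3t^2)$.*

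**Lemma 4.** *Suppose the oracle is exact and $c$ is a sensitivity vector. With $a,\gamma,\rho$ as in Lemma 1, let*
$$e_t=4B\sqrt{\frac{\beta_tL_tM}{t\rho}}.$$
*With probability at least $1-t^{-2}$, we have $\Lambda_t\le\beta_t$, and either $\rho<4L_t/t$ or some super arm $S^\circ$ satisfies*
$$\Delta_{S^\circ}\le a+\gamma\|c\|_1+e_t\qquad\text{and}\qquad P_t\le\Delta_{S^\circ}+e_t.$$

### 4.5 Main Proof of Theorem 1

For part (a) we may assume $\Delta\le2Bm$, since otherwise no suboptimal super arm is ever played.

#### 4.5.1 Bounding (4)

By Lemma 2, this term is at most $2Bm\sum_t1/(3t^3)\le Bm$.

#### 4.5.2 Bounding (5)

Consider a round counted in (5) with $x=\Delta_{S(t)}>0$, and write $w_i=w_i^{S(t)}$. Then $O_t\ge x/2$, so (1) gives
$$\sum_iw_i^2y_i\ge1,\qquad\text{where } y_i=\frac{4B_i^2\beta_T}{n_i(t)\,x^2}.$$
Let $\varphi(y)=\min\{y,\sqrt y\}\,\mathbb I\{y\ge1/(2W)\}$. We claim that $\sum_iw_i\varphi(y_i)\ge1/2$.

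If $w_i^2y_i\ge1$ for some $i$, then $y_i\ge1$ and $w_i\varphi(y_i)=w_i\sqrt{y_i}\ge1$. Otherwise $w_i^2y_i\le w_i\min\{y_i,\sqrt{y_i}\}$ for every $i$. The arms with $y_i<1/(2W)$ contribute at most $1/2$ to $\sum_iw_i^2y_i$, so the claim follows in this case too.

For $K>0$, the function $x\mapsto x\varphi(K/x^2)$ is nonincreasing. Also, $x\ge\Delta_i$ whenever $w_i>0$. With $\ell_i=4B_i^2\beta_T/\Delta_i^2$, the claim therefore yields
$$x\le2\sum_{i:\Delta_i<\infty}w_i\,\Delta_i\,\varphi(\ell_i/n_i(t)).$$
We have $\sum_{n\ge1}\varphi(\ell/n)\le\int_0^\infty\varphi(\ell/z)\,dz=\ell(2+\log2W)$. By Lemma 3, term (5) is at most
$$8\beta_T(2+\log2W)\sum_i\frac{B_i^2}{q_i\Delta_i}.\tag{7}$$

#### 4.5.3 Bounding (6)

Take $a=\Delta(1-\frac1{2m})$ and $\gamma=1/(2\Gamma^2)$. Since $2m\le\Gamma$ and $mB/\Delta\le\Gamma$, we have $\gamma\|c\|_1\le\Delta/(4m)$. By (2), $V_c(a)\ge V_c(\Delta)/2$. Put
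$$h_t=256\,m^2B^2\beta_tL_tM/\Delta^2.$$
Then $4L_t\le h_t\le C\Gamma^5\log^2(et)$.

Suppose $\rho>h_t/t$ and the event of Lemma 4 holds. Then $e_t<\Delta/(4m)$, so $\Delta_{S^\circ}<\Delta$. Hence $S^\circ$ is optimal, and $P_t\le e_t<\Delta/2$. Lemma 1 now gives
$$\Pr[P_t>\Delta/2]\le\frac1{t^2}+\Big(\frac{C\Gamma^5}{V_c(\Delta)}\Big)^{1+\gamma}\frac{\log^4(et)}{t^{1+\gamma}}.$$
By (3), $(C\Gamma^5/V_c(\Delta))^\gamma$ is bounded by a universal constant. Also $\sum_t\log^4(et)/t^{1+\gamma}\le C\gamma^{-5}$. So term (6) is at most $CB\Gamma^{16}/V_c(\Delta)$.

#### 4.5.4 Summing the Bounds

Apply $\log z\le\log(11m)+z/(11m)$ to $z=7\log_22T\le11\log2T$. This gives
$$\beta_T\le12\log T+3\log6+3m\log(11m).$$
Substituted in (7), the first summand gives the logarithmic term of the theorem, and the others contribute at most $CB\Gamma^4$. This proves part (a).

For part (b), take $\gamma=0$. On the event of Lemma 4,
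$$\Delta_{S(t)}\le a+2e_t+B\sqrt{\beta_t}\,u_t.$$
When $\rho\ge4L_t/t$, this follows from the lemma and (1). Otherwise it holds because $e_t>2B\sqrt{\beta_tM}\ge2Bm$.

Lemma 1 gives $\mathbb E\rho^{-1/2}\le2V_c(a)^{-1/2}$. Lemma 3 and the Cauchy–Schwarz inequality give $\mathbb E\sum_{t\le T}u_t\le\sqrt{TML_T}$. Therefore
$$\mathrm{Reg}(T)\le aT+32B\sqrt{\frac{\beta_TL_TMT}{V_c(a)}}+B\sqrt{\beta_TL_TMT}+4Bm.$$
Part (b) follows from $\beta_TL_T\le Cm\log^2(2mT)$. ∎

### 4.6 Proof of Theorem 2

(a) We adapt the waiting-time argument of [5, 7]. Let all means equal 1. The super arm $S^*=\{1\}$ triggers each arm $i\le k$ independently with probability $p_i$ and pays $B\sum_{i\in S'}X_i$. The only other super arm is $\{k+1\}$. It triggers nothing else and pays $\|c\|_1-\Delta$.

Then $r(S^*,\theta)=\sum_ic_i\theta_i$, and the assumptions hold. Until $S^*$ is first played, $\theta_1(t),\dots,\theta_k(t)$ are uniform. The oracle can return $S^*$ only if $\sum_ic_i(1-\theta_i(t))\le\Delta$, which has probability $V_c(\Delta)$. So the first $t$ plays are all suboptimal with probability at least $(1-V_c(\Delta))^t$.

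(b) Add $\lceil\log_2(2+T/\delta)\rceil$ arms with outcome 0, and let $\mathcal I$ consist of the nonempty subsets of these added arms. Fix $S_0\in\mathcal I$. Draw $S^*$ uniformly from the other super arms, of which there are at least $T/\delta$. Independently, draw $x$ uniformly from $[0,1]^k$.

Outcomes are deterministic, with $\mu_i=x_i$ for $i\le k$. The super arm $S^*$ triggers each $i\le k$ independently with probability $p_i$ and pays $B\sum_{i\in S',\,i\le k}(1-|X_i-x_i|)$. Every other super arm triggers only its own arms and pays $\|c\|_1-\Delta$. Thus
$$r(S^*,\theta)=\|c\|_1-\sum_ic_i|\theta_i-x_i|,$$
and the assumptions hold. Let the oracle return $S^*$ if $\sum_ic_i|\theta_i-x_i|<\Delta$, and $S_0$ otherwise. This oracle is exact.

Run the learner in a null environment where the oracle always returns $S_0$, and every super arm triggers only its own arms and pays $\|c\|_1-\Delta$. The queries and plays of this run are independent of $(x,S^*)$.

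For fixed $\theta$, we have $\Pr[|\theta_i-x_i|\le z]\le2z$, so $|\theta_i-x_i|$ stochastically dominates $U_i/2$. Each null query would therefore return $S^*$ with probability at most $V_c(2\Delta)$. Each null play equals $S^*$ with probability at most $\delta/T$.

If none of these events occurs, the real run coincides with the null run and loses $\Delta T$. Averaging over $(x,S^*)$ shows that some instance has the stated regret. ∎

### 4.7 Differences from the Analysis in [9]

The proofs in [5, 9] find a subset of the arms of $\tilde S^*$ whose accurate sampling makes the oracle explore them. They then wait until *every* arm in that subset has been observed often. This waiting is the source of $1/p^*$ in the burn-in of [9].

Our proof never waits for a particular arm. Lemma 1 holds uniformly over time and over all observation patterns. Lemma 4 needs only one earlier super arm that was chosen under a good sample and has small width.

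Reciprocal posterior probabilities appear in [3, 6, 17]. The new step in Lemma 1 is a single supermartingale for the whole weighted $\ell_1$ ball, which loses no constant factor per arm. The treatment of (5) combines the ellipsoidal bounds of [6] with the per-arm charging of [8].

## 5 APPLICATIONS

### 5.1 Cascading Bandits

Consider a disjunctive or conjunctive cascade with an arbitrary family of feasible lists [18]. TPM holds with $B=1$ [8]. Suppose each item on the optimal list ends the scan with probability at least $\eta\in(0,1)$, so that $c_j\le(1-\eta)^{j-1}$.

Let $\ell=\lceil\eta^{-1}\log(2/(\eta\Delta))\rceil$. The positions after $\ell$ have total sensitivity at most $\Delta/2$. Requiring $U_j\le\eta\Delta/2$ in the first $\ell$ positions gives
$$1/V_c(\Delta)\le\big(2/(\eta\Delta)\big)^{\ell}.$$
This does not depend on the length of the list. By contrast, $\tilde k^*$ can equal that length, and $1/p^*$ is then exponential in it.

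### 5.2 Influence Maximization

Consider the independent cascade model [19] on a directed graph with $n$ nodes and out-degrees at most $d$. The base arms are the edges, and a super arm is given by $k$ seeds chosen from a set of eligible nodes. The learner observes all edges that leave activated nodes. For a node set $A$, let $r(A,\theta)$ be the expected number of activated nodes. TPM holds with $B=n$ [8].

Let $\chi=\max_vr(\{v\},\mu)$, with the maximum over all nodes. A family of networks is *subcritical* if $\chi$ is bounded. For example, if the outgoing probabilities of every node sum to at most $1-\eta$, then $\chi\le1/\eta$.

Exact optimization is NP-hard, so we use a *perturbed greedy* oracle with accuracy $\varepsilon\in(0,1]$. It starts from $A=\emptyset$ and, $k$ times, adds the eligible node $v\notin A$ with the largest score
$$\hat r(A\cup\{v\},\theta)+\varepsilon U,$$
where $U$ is a fresh uniform variable for each score. Put $\zeta=\varepsilon^2/(24n^3)$. We require that, given $\theta$ and the uniform variables, all the estimates $\hat r$ are within $\zeta$ of the true values with probability at least $1-\zeta$. Monte Carlo simulation achieves this in polynomial time. Define
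$$\mathrm{Reg}_{\rm gr}(T)=\mathbb E\sum_{t\le T}\big((1-1/e)r^*-r(S(t),\mu)\big)_+.$$

**Theorem 3.** *Run CTS with the perturbed greedy oracle.*

*(a) There is a constant $C(d,\chi,\varepsilon)$ such that, for all $n$, $k$ and $T$,*
$$\mathrm{Reg}_{\rm gr}(T)\le4\varepsilon r^*T+C(d,\chi,\varepsilon)\,n^{15}\log^2(2T).$$

*(b) There are arbitrarily large networks with $d=k=1$, and hence with outgoing probabilities summing to at most 1, on which*
$$\mathrm{Reg}_{\rm gr}(T)\ge r^*T/C\quad\text{for all }T\le e^{n/10}.$$
*This holds for every $\varepsilon\in(0,1]$ when the estimates are exact.*

## 6 CONCLUSION

Under TPM, the minimum triggering probability plays no role in the regret guarantee of CTS. The worst-case burn-in is the reciprocal of a small-ball probability determined by the triggering probabilities of an optimal super arm, and without monotonicity every black-box learner pays a comparable price.

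Our tightness statements concern the worst case for a given sensitivity vector, so individual instances can be much easier. We have not optimized the polynomial factors. It remains open whether the factor of two in Corollary 1 can be closed, and whether Theorem 3 holds for unperturbed greedy.

## A SUPPLEMENTAL DOCUMENT

### A.1 Additional Facts

**Fact 1** ([20]). If $\theta\sim\mathrm{Beta}(a,b)$, then $\mathbb Ee^{\lambda(\theta-\mathbb E\theta)}\le e^{\lambda^2/(8(a+b+1))}$ for all real $\lambda$.

**Fact 2.** Let $\xi_1,\dots,\xi_t\in[0,1]$ be adapted, with conditional means $\bar\xi_s$. Then $\Pr[\sum_s\bar\xi_s>2\sum_s\xi_s+2L]\le e^{-L}$.

Indeed, $e^{-x}\le1-x/2$ on $[0,1]$, so $\mathbb E\exp(\sum_s\bar\xi_s/2-\sum_s\xi_s)\le1$.

**Fact 3** (de Bruijn; [21, Theorem 4.12.9]). Let $Z\ge0$ and $\alpha>1$. If $-\log\mathbb Ee^{-\lambda Z}\sim I\lambda^{1/\alpha}$ as $\lambda\to\infty$, then, as $a\downarrow0$,
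$$-\log\Pr[Z\le a]\sim(\alpha-1)(I/\alpha)^{\alpha/(\alpha-1)}a^{-1/(\alpha-1)}.$$

### A.2 Proof of Lemma 1

First fix one arm, with mean $\mu$. Its state $z$ is its pair of Beta parameters. Write $\pi_z$ for its posterior and $z^Y$ for the state after observing $Y\sim\mathrm{Bernoulli}(\mu)$. Call a function $h\ge0$ of the state *stable* if
$$\mathbb E\,h(z^Y)^{1+\gamma}\le h(z)^{1+\gamma}\quad\text{for all }z.$$
Constants are stable. Sums of stable functions are stable by Minkowski's inequality.

**Claim 1: One-sided odds are stable.** For $u>0$ and $l=\mu-\gamma$, let
$$h_u^-(z)=\frac{\pi_z([0,l-u))}{\pi_z([l-u,l])}\quad\text{if }l-u>0,$$
and let $h_u^-=0$ otherwise.

In the first case, let $m_1<m_2<l$ be the means of $\pi_z$ conditioned on the two intervals. An observation multiplies the density by $\theta$ or by $1-\theta$, up to normalization. Hence
$$\frac{\mathbb E\,h_u^-(z^Y)^{1+\gamma}}{h_u^-(z)^{1+\gamma}}=\psi(m_1),\qquad\psi(x)=\mu\Big(\frac x{m_2}\Big)^{1+\gamma}+(1-\mu)\Big(\frac{1-x}{1-m_2}\Big)^{1+\gamma}.$$
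The function $\psi$ is convex and $\psi(m_2)=1$. With $y=1-m_2>1-\mu+\gamma$,
$$y^{1+\gamma}\ge y+\gamma y\log y\ge y-\gamma\ge1-\mu.$$
So $\psi(0)\le1$, and convexity gives $\psi(m_1)\le1$.

By symmetry, the odds $h_u^+$ of $(\mu+\gamma+u,1]$ against $[\mu+\gamma,\mu+\gamma+u]$ are also stable. We set $h_u^+=0$ when $\mu+\gamma+u\ge1$.

**Claim 2: The odds define a dominating distribution.** For $u>0$, put
$$F_z(u)=\frac1{1+h_u^-(z)+h_u^+(z)}.$$
This is continuous and nondecreasing in $u$, and $F_z(1)=1$. Extend it by $F_z(0)=F_z(0+)$ and by $F_z(u)=0$ for $u<0$, so that it is a distribution function. The value $F_z(0)$ is either 0 for all states or 1 for all states. Three properties hold.

(i) For each $u$, either $F_z(u)=0$ for all $z$, or $z\mapsto1/F_z(u)$ is stable. This follows from Claim 1.

(ii) For $u\ge0$, $\pi_z(|\theta-\mu|\le\gamma+u)\ge F_z(u)$. To see this for $u>0$, call the left side $g$. The two tails have masses at most $gh_u^-$ and $gh_u^+$, so $1\le g(1+h_u^-+h_u^+)$. The case $u=0$ follows by taking a limit.

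(iii) In the initial state, $F_z(u)\ge u$ for $u\in(0,1]$, because
$$h_u^-+h_u^+\le\frac{(\mu-u)_++(1-\mu-u)_+}{u}\le\frac{1-u}{u}.$$

Now consider all arms, in states $z_1,\dots,z_m$. Let $\xi_1,\dots,\xi_m$ be independent, where $\xi_i$ has the distribution function $F_{z_i}$ constructed for arm $i$. Define
$$\Phi(z_1,\dots,z_m)=\Pr\Big[\sum_ic_i\xi_i\le a\Big]>0.$$
By (ii), $\xi_i$ stochastically dominates $(|\theta_i-\mu_i|-\gamma)_+$. So the posterior mass of $G$ is at least $\Phi$. By (iii), the initial value of $\Phi$ is at least $V_c(a)$.

**Claim 3: $1/\Phi$ is stable in each coordinate.** This is trivial if $c_i=0$. Otherwise, fix the other states and write
$$\Phi(z)=\int F_z(u)\,\nu(du),$$
where $\nu$ is the law of $(a-\sum_{j\ne i}c_j\xi_j)/c_i$. Discard the values of $u$ at which $F$ vanishes for all states. Then $\nu'(du)=F_z(u)\nu(du)/\Phi(z)$ is a probability measure, and Jensen's inequality gives
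$$\Big(\frac{\Phi(z^Y)}{\Phi(z)}\Big)^{-(1+\gamma)}=\Big(\int\frac{F_{z^Y}(u)}{F_z(u)}\,\nu'(du)\Big)^{-(1+\gamma)}\le\int\Big(\frac{F_{z^Y}(u)}{F_z(u)}\Big)^{-(1+\gamma)}\nu'(du).$$
By (i), the right side has expectation at most 1.

Each step updates at most one arm. By Claim 3, $\Phi^{-(1+\gamma)}$ is a nonnegative supermartingale over steps, with initial value at most $V_c(a)^{-(1+\gamma)}$. Ville's maximal inequality completes the proof. ∎

### A.3 Proof of Lemma 2

We use a product of mixture supermartingales, as in [22]. Suppose arm $i$ has been observed $n-1$ times, and let $\Sigma$ be the sum of the values $Y_i-\mu_i$. By Hoeffding's lemma, $\exp(\lambda\Sigma-\lambda^2(n-1)/8)$ is a supermartingale. Averaging over $\lambda\sim\mathcal N(0,4/v)$ gives the supermartingale
$$\sqrt{\frac v{n-1+v}}\exp\Big(\frac{2\Sigma^2}{n-1+v}\Big).$$
Let $\Psi_i$ be its average over $v\in\{1,2,4,\dots,2^{\lfloor\log_2t\rfloor}\}$. When $n\le t$, the term with $v\le n<2v$ shows that
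$$e^{\Sigma^2/n}\le\sqrt3\,\log_2(2t)\,\Psi_i.$$
Each step changes at most one factor of $\prod_i\Psi_i$, so this product is a supermartingale that starts at 1.

The posterior mean $\bar\theta$ satisfies $\bar\theta-\mu_i=(\Sigma+1-2\mu_i)/(n+1)$. Hence
$$\tfrac13n(\theta_i-\mu_i)^2\le n(\theta_i-\bar\theta)^2+\Sigma^2/n+1.$$
Let $g$ be an independent standard Gaussian. Conditionally on the history, Fact 1 gives
$$\mathbb Ee^{n(\theta_i-\bar\theta)^2}=\mathbb Ee^{\sqrt{2n}\,g(\theta_i-\bar\theta)}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
The samples are conditionally independent, so
$$\mathbb Ee^{\Lambda_s/3}\le(e\sqrt6\log_22t)^m\le(7\log_22t)^m.$$
Markov's inequality proves the lemma. ∎

### A.4 Proof of Lemma 3

Given the history and $S(t)$, arm $i$ is triggered with probability $p_i^{S(t)}\ge q_iw_i^{S(t)}$. Each triggering increases $n_i$ by one, which proves the first claim. The second follows by taking $g(n)=1/n$, since $(w_i^S)^2\le w_i^S$ and $\sum_{n\le t}1/n\le L_t$.

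For the third, apply Fact 2 to $\xi_s=\mathbb I\{i\in S'(s)\}/n_i(s)$, whose sum is at most $L_t$. This gives $\sum_{s\le t}p_i^{S(s)}/n_i(s)\le4L_t$ except with probability $1/(3mt^2)$. Divide by $q_i$, sum over $i$, and take a union bound. ∎

### A.5 Proof of Lemma 4

Let $H$ be the number of rounds $s\le t$ with $\theta(s)\in G$. By Lemma 2, Lemma 3 and Fact 2, the following all hold with probability at least $1-t^{-2}$:
$$\max_{s\le t}\Lambda_s\le\beta_t,\qquad\sum_{s\le t}u_s^2\le4ML_t,\qquad t\rho\le\sum_{s\le t}\pi_s(G)\le2H+2L_t.$$
If $\rho\ge4L_t/t$, then $H\ge t\rho/4>0$. So some $s\le t$ has $\theta(s)\in G$ and $u_s^2\le16ML_t/(t\rho)$, that is, $B\sqrt{\beta_t}\,u_s\le e_t$.

Let $S^\circ=S(s)$. By (1) and the exactness of the oracle in round $s$,
$$r(S^\circ,\mu)\ge r(S^\circ,\theta(s))-e_t\ge r(S^*,\theta(s))-e_t\ge r^*-a-\gamma\|c\|_1-e_t.$$
Since $u_t(S^\circ)\le u_s$, the exactness of the oracle in round $t$ gives
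$$r(S(t),\theta(t))\ge r(S^\circ,\theta(t))\ge r(S^\circ,\mu)-e_t.\qquad∎$$

### A.6 Proof of Corollary 1

Let $Z=\sum_{i\ge1}i^{-\alpha}U_i$ and $\psi(x)=\log(x/(1-e^{-x}))$. Since $\psi$ is increasing, comparison with an integral gives
$$-\log\mathbb Ee^{-\lambda Z}=\sum_i\psi(\lambda i^{-\alpha})\sim I_\alpha\lambda^{1/\alpha}.$$
Let $Q$ be the inverse of $V_c$. Truncating $Z$ after $k$ terms moves its quantiles by $O(k^{1-\alpha})=o((\log T)^{1-\alpha})$. By Fact 3, for every $y=T^{-1+o(1)}$,
$$Q(y)\sim(\alpha-1)^{\alpha-1}(I_\alpha/\alpha)^\alpha(\log T)^{1-\alpha}.$$

For the upper bound, use Theorem 1(b) with $a=Q(k^2(\log T)^{2\alpha+2}/T)$. Its second term is $O(T/(\log T)^\alpha)$.

For the lower bound on CTS, use Theorem 2(a) with $\Delta=Q(1/(T\log T))$.

For black-box learners, use Theorem 2(b) with $\delta=1/\log T$ and $2\Delta=Q(1/((N+T)\log T))$. That instance has $k+O(\log T)\le2k$ arms for large $T$. ∎

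### A.7 Proof of Theorem 3

**Claim 1.** *For every node set $A$ and every $\theta$,*
$$r(A,\theta)\ge r(A,\mu)-\chi\sum_ep_e^A|\theta_e-\mu_e|.\tag{8}$$

Let $\nu\le\mu$ coordinatewise. The derivative $\partial r(A,\nu)/\partial\nu_e$ is the expected gain from making $e$ live. Condition on the set $R$ activated without $e$. The gain is zero unless the tail of $e$ lies in $R$. Every newly activated node is reached from the head of $e$ along edges with tails outside $R$, and the conditioning does not affect these edges.

By monotonicity, the derivative is therefore at most $p_e^A\chi$. Integrate from $\theta\wedge\mu$ to $\mu$, and use $r(A,\theta)\ge r(A,\theta\wedge\mu)$.

**Claim 2.** *There is $V_0=V_0(d,\chi,\varepsilon)>0$ such that $V_{c^v}(\varepsilon)\ge V_0$ for every node $v$, where $c^v_e=\chi p_e^{\{v\}}$.*

We use Hammersley's argument [23]. Let $\tau_\ell$ be the maximum over $v$ of the expected number of nodes activated by $v$ at graph distance at least $\ell$ from it. Let $J=\lceil2\chi\rceil$. For each $v$ there is $j\in[J]$ such that the expected number of activated nodes at distance exactly $j$ is at most $1/2$.

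Run the cascade using only edges whose tails are at distance less than $j$. Every activated node farther away is reached, along unexamined edges, from a node at distance $j$ that this partial cascade reaches. Hence $\tau_{\ell+J}\le\tau_\ell/2$.

Take $\ell=J\lceil\log_2(2d\chi^2/\varepsilon)\rceil$. The edges with tails at distance at least $\ell$ have total sensitivity at most $\chi d\tau_\ell\le\varepsilon/2$. There are at most $\ell d^\ell$ other edges, and $\|c^v\|_1\le d\chi^2$. So we may take
$$V_0=\big(\varepsilon/(2d\chi^2)\big)^{\ell d^\ell}.$$

**Proof of (a).** Let $K_t$ be the set of eligible nodes $v$ with $nk\sqrt{\beta_T}\,u_t(\{v\})\le\zeta$. Let $y_t$ be the conditional probability, given the history, that $\Lambda_t>\beta_T$ or $S(t)\not\subseteq K_t$.

We have $\max_{v\in A}p_e^{\{v\}}\le p_e^A\le\sum_{v\in A}p_e^{\{v\}}$. The first inequality and Lemmas 2–3 give
$$\sum_{t\le T}\mathbb Ey_t\le1+mL_T\,n^2k^2\beta_T/\zeta^2.\tag{9}$$
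The second shows that, when $\Lambda_t\le\beta_T$,
$$n\sum_ep_e^A|\theta_e(t)-\mu_e|\le\zeta\quad\text{for all }A\subseteq K_t\text{ with }|A|\le k.\tag{10}$$

Condition on the history, and suppose $|K_t|\ge k$. Otherwise $y_t=1$ and the bound below is trivial. Assign the oracle's uniform variables to (iteration, node) pairs in advance. Define a *reference run* of the oracle that uses these same variables, the exact values $r(\cdot,\mu)$, and only the nodes of $K_t$. It is independent of $\theta(t)$.

Call the round *clean* if every winner in the reference run leads by more than $4\zeta$ and all estimates in the actual run are accurate. A given node leads a given iteration by a margin in $[0,4\zeta]$ with probability at most $4\zeta/\varepsilon$. So, given $\theta(t)$, the round fails to be clean with probability at most
$$4kn\zeta/\varepsilon+\zeta\le\sigma:=\varepsilon/(3n).$$
If the round is clean, $\Lambda_t\le\beta_T$ and $S(t)\subseteq K_t$, then the two runs coincide. This follows by induction, because (10) and TPM show that corresponding scores differ by at most $2\zeta$.

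For an optimal seed $o\in S^*$, let $\mathcal B_o$ be the event that some iteration of the reference run, with current set $A\not\ni o$ and winner $v$, has
$$r(A\cup\{o\},\mu)>r(A\cup\{v\},\mu)+3\varepsilon.$$
Let $b_o$ be its conditional probability. Let $G_o$ and $\rho_o$ be as in Lemma 1, with $c=c^o$, $a=\varepsilon$ and $\gamma=0$.

Suppose that $\theta(t)\in G_o$, that $\mathcal B_o$ holds, that the round is clean, and that $\Lambda_t\le\beta_T$. Then the runs cannot coincide. If they did, (8) and (10) would give $o$ an actual score of at least
$$r(A\cup\{o\},\mu)-\varepsilon-2\zeta>r(A\cup\{v\},\mu)+\varepsilon+2\zeta,$$
and the right side bounds the actual score of $v$. So $S(t)\not\subseteq K_t$, and we conclude that
$$y_t\ge\pi_t(G_o)(b_o-\sigma).$$
By Lemma 1 and Claim 2, $\Pr[\rho_o\le\sigma V_0]\le\sigma$. Hence $\mathbb Eb_o\le2\sigma+\mathbb Ey_t/(\sigma V_0)$.

If no $\mathcal B_o$ occurs, submodularity [19] gives, at every iteration of the reference run,
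$$r^*-r(A,\mu)\le k\big(r(A\cup\{v\},\mu)-r(A,\mu)+3\varepsilon\big).$$
Iterating $k$ times shows that its output has value at least $(1-1/e)r^*-3\varepsilon k$. Round $t$ therefore contributes at most
$$3\varepsilon k+n\,\mathbb E\Big[y_t+\sigma+\sum_ob_o\Big]\le4\varepsilon k+\frac{6n^2k}{\varepsilon V_0}\,\mathbb Ey_t$$
to $\mathrm{Reg}_{\rm gr}$. Sum over $t$ using (9), $k\le r^*\le n$ and $m\le dn$.

**Proof of (b).** Take two disjoint directed paths with $\ell\ge9$ and $4\ell$ nodes, and let all means equal 1. Only the first node of each path is eligible. Each choice of the short path contributes at least $r^*/3$ to $\mathrm{Reg}_{\rm gr}$.

Suppose the first $s$ rounds all chose the short path. Its samples are then $\mathrm{Beta}(s+1,1)$, and those of the long path are uniform. Let $X$ and $Y$ be the sampled values of the short and long paths. The next round chooses the long path only if $Y+1\ge X$. Let $h_s$ be the probability of this event.

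We have $Y\le1+\sum_{j\ge1}U_1\cdots U_j$. These products form a Poisson process of intensity $dx/x$ on $(0,1)$. So $\mathbb E(Y-1)\le1$ and
$$\mathbb Ee^Y\le\exp\Big(1+\int_0^1\frac{e^x-1}{x}\,dx\Big)\le e^3.$$

Let $j=\min\{\ell-1,\lfloor s/4\rfloor\}$. Since $\mathbb E\theta_i^{-(s+1)/2}=2$, Markov's inequality shows that the first $j$ samples of the short path have product less than $1/2$ with probability at most $2^{-s/4}$. Otherwise $X\ge j/2$. Hence
$$h_s\le2^{-s/4}+e^{4-j/2},$$
and $\sum_{s<T}h_s\le C$ for $T\le e^{\ell/2}=e^{n/10}$.

In addition, $1-h_s\ge\Pr[Y<3]\,\Pr[U_1\cdots U_8\ge1/2]\ge1/C$ for every $s$. These two bounds give $\prod_{s<T}(1-h_s)\ge1/C$. With at least this probability, CTS chooses the short path in all $T$ rounds. ∎
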